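# Output spectra and the additivity threshold for pairs of random quantum channels with proportional output and environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Haar random quantum channel with output dimension $n$, environment dimension $k\sim cn$ and input dimension $2\le d\le n^{2-\varepsilon}$, tensored with its conjugate or with an independent copy. We find the asymptotic eigenvalue distribution of the output simultaneously for all pure inputs, including those which depend on the channels. We deduce that, almost surely for large $n$, the minimum output von Neumann entropy of the pair is exactly additive. For Rényi entropies of order $1<p\le2$ or of integer order $p\ge3$, the conjugate pair passes from exact additivity to the Hayden–Winter violation when $d$ crosses an explicit multiple of $n^{2/p}$.

## 1. Introduction

In [7], Collins and Nechita computed the spectrum of a Bell state sent through a pair of random quantum channels, conjugate or independent, when the output and the environment grow proportionally. They left open whether such pairs violate additivity. The Bell state cannot settle this, because the best input may depend on the channels. We therefore ask: *which spectra can be produced by an input chosen after the channels have been drawn?*

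Our first result answers this question. Our second uses the answer to locate the input dimension at which additivity breaks down.

We begin with the setting. Let $V:\mathbb C^d\to\mathbb C^n\otimes\mathbb C^k$ be a Haar isometry and $\Phi(\rho)=\operatorname{Tr}_kV\rho V^*$. The second channel $\Psi$ is either $\overline\Phi$ (the *conjugate model*) or an independent copy of $\Phi$ (the *independent model*). Throughout,
$$n\to\infty,\qquad k/n\to c\in(0,\infty),\qquad y=1/c,\qquad 2\le d\le n^{2-\varepsilon},$$
for some fixed $\varepsilon>0$. The *Rényi entropy* is $H^p(\rho)=\frac1{1-p}\log\operatorname{Tr}\rho^p$, and $H^1$ is the von Neumann entropy. Its minimum over the outputs of a channel is denoted by $H^p_{\min}$ and is attained at a pure input. The pair is *$p$-additive* if
$$H^p_{\min}(\Phi\otimes\Psi)=H^p_{\min}(\Phi)+H^p_{\min}(\Psi).$$

A unit vector $\psi\in\mathbb C^d\otimes\mathbb C^d$ will be viewed as a $d\times d$ matrix. Its *Schmidt coefficients* $\lambda(\psi)=(\lambda_1\ge\lambda_2\ge\cdots)$ are the eigenvalues of $\psi\psi^*$, and its output is $Z_\psi=[\Phi\otimes\Psi](|\psi\rangle\langle\psi|)$. Let $\mu_\lambda$ be the probability measure with moments
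$$\int x^m\,d\mu_\lambda=\sum_{\alpha,\beta\in NC(m)}y^{|\alpha|+|\beta|}\prod_{C\text{ cycle of }\alpha^{-1}\beta}\ \sum_i\lambda_i^{\#C}.\tag{1}$$
Here noncrossing partitions are identified with permutations, $|\alpha|$ is $m$ minus the number of blocks, and $\#C$ is the length of $C$.

**Theorem 1.1.** *In both models, almost surely, for every bounded continuous function $u$,*
$$\sup_\psi\Big|\frac1{n^2}\operatorname{Tr}u(n^2Z_\psi)-\int u\,d\mu_{\lambda(\psi)}\Big|\longrightarrow0 .$$

Let $\mathrm{MP}_y$ be the Marchenko–Pastur law with mean $1$ and variance $y$. For $p>1$, write $m_p(y)$ for its $p$th moment.

**Theorem 1.2.** *Each of the following holds almost surely for all large $n$.*

- *(a) In both models, the pair is $1$-additive.*
- *(b) Let $1<p\le2$ or $p\in\{3,4,\dots\}$, and put*
$$d_p=c\,\big(m_p(y)^2-m_p(y^2)\big)^{1/p}\,n^{2/p}>0 .$$
*The conjugate pair is $p$-additive if $\limsup d/d_p<1$, and is not if $\liminf d/d_p>1$.*
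- *(c) For the same $p$, the independent pair is $p$-additive if $d\le n^{1+1/p-\varepsilon}$.*

*In all the additive cases, every minimizing pure input is a product state.*

For the main model of [7], this gives the following.

**Corollary 1.3.** *Let $d=n$ and fix $p$. Almost surely for large $n$, the conjugate pair is $p$-additive if $1\le p<2$, and is not if $2<p<\infty$. For $p=2$, it is additive if $c>1/2$, and is not if $c<1/2$.*

In particular, neither of the two candidates discussed in [7] violates von Neumann additivity.

Violations for $p>1$ were found by Hayden and Winter [14], with $d$ of order $n^{1+1/p}$; see also [1]. The nonadditive half of (b) is their mechanism, with the exact constant. The additive half shows that nothing else produces a violation earlier. The random counterexamples of [13, 2, 17] have very unequal output and environment dimensions.

Output spectra of product channels were computed in [5, 6, 7] for inputs fixed in advance. The bounds of [20, 8] hold for all inputs, but give additivity only up to a multiplicative factor. Exact additivity has recently been obtained for qubit inputs [22], and for the Holevo information of low-noise channels [23]. Here $d$ may be nearly $n^2$ and the channels are very noisy.

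The main obstacle is that there are too many inputs for a direct union bound. We cut the Schmidt decomposition into boundedly many pieces and resample the channel for one piece at a time. A convexity property of $\mu_\lambda$ then excludes inputs far from product states. Near product states we use a form of the local additivity of Gour, Friedland and Kemp [10, 11], which we prove in a neighborhood whose size does not depend on $n$.

Section 2 collects the Gaussian tools and studies $\mu_\lambda$. Section 3 proves Theorem 1.1, and Section 4 proves Theorem 1.2. One concentration estimate is deferred to the Appendix.

## 2. Gaussian concentration and free probability

### 2.1. Concentration and nets

We write $\operatorname{tr}=n^{-1}\operatorname{Tr}$ for matrices attached to one channel, and $\operatorname{tr}=n^{-2}\operatorname{Tr}$ on tensor products of two such spaces. We put $\|X\|_q=(\operatorname{tr}|X|^q)^{1/q}$. The operator norm is $\|\cdot\|_\infty$, and $\|\cdot\|_{HS}$ is the unnormalized Hilbert–Schmidt norm. Constants $C$ depend neither on $n$ nor on the input. Almost sure statements come from the Borel–Cantelli lemma, so they hold for any coupling of the different $n$. Standard facts on singular values and matrix functions can be found in [3].

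Let $g=(g_1,\dots,g_d)$ be independent $n\times k$ matrices with independent complex Gaussian entries of variance $1/k$, and put $g(w)=\sum w_ig_i$. If a real function $\Xi$ is $L$-Lipschitz for the distance $(\sum\|g_i-g_i'\|_2^2)^{1/2}$, then [16]
$$\mathbb P(|\Xi-\mathbb E\Xi|>t)\le2e^{-nkt^2/L^2}.\tag{2}$$
If $|\Xi|\le K$ and $\Xi$ is $L$-Lipschitz only on a set $\Omega$, we apply (2) to an extension with the same two bounds and get
$$\mathbb P\big(\Omega\cap\{|\Xi-\mathbb E\Xi|>t+2K\,\mathbb P(\Omega^c)\}\big)\le2e^{-nkt^2/L^2}.\tag{3}$$

Any set of $N\times N$ matrices of rank at most $r$ in the Hilbert–Schmidt unit ball contains a $\delta$-net of size at most $(C/\delta)^{CrN}$; see [4], Lemma 3.1. After rearranging entries, this also applies to sums of $r$ elementary tensors in $\mathcal M_{n\times k}\otimes\mathcal M_{n\times k}$, with $N=nk$ and the norm $\|\cdot\|_2$.

The following is the Dvoretzky estimate used in [1].

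**Lemma 2.1.** *For $q\ge2$, outside an event of probability at most $2e^{-n}$,*
$$\sup_{|w|=1}\|g(w)\|_q\le C\big(1+\sqrt d\,n^{-1/2-1/q}\big).$$

*Proof.* For fixed $w$, the norm has bounded mean and is $n^{1/2-1/q}$-Lipschitz. Apply (2) on a $\frac12$-net of the sphere of size $25^d$. ∎

### 2.2. Meander laws

Regard the $g_i$ as upper right corners of $(n+k)\times(n+k)$ matrices. Any fixed number of them converge to rectangular circular elements $z_i=ez_i(1-e)$, where $e$ is a projection with $\operatorname{tr}e=1$ and $\operatorname{tr}(1-e)=c$. Their moments are given by the free Wick formula (see [19]):
$$\operatorname{tr}(z_{i_1}z_{j_1}^*\cdots z_{i_m}z_{j_m}^*)=\sum_{\alpha\in NC(m)}y^{|\alpha|}\prod_l\delta_{j_l,i_{\alpha(l)}}.$$
Hence $\mu_\lambda$ is the law of $x_\lambda x_\lambda^*$ in the corner $e\otimes e$, where
$$x_\lambda=\sum_i\sqrt{\lambda_i}\,z_i\otimes z_i .$$

For uniform $\lambda$, this is a dilation of the law found in [7], Section 6.2. When also $c=1$, its moments are rescaled meander polynomials; compare [9, 21]. Formula (1) shows that:

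- all the $\mu_\lambda$ are supported in $[0,(1+\sqrt y)^4]$;
- $\mu_{(1)}$ is the law of a product of two independent $\mathrm{MP}_y$ variables;
- $\mu_\lambda\to\mathrm{MP}_{y^2}$ as $\max_i\lambda_i\to0$.

Put $\varphi_p(x)=x^p$ for $p>1$ and $\varphi_1(x)=x\log x$. Extend the notation $m_p(y)=\int\varphi_p\,d\mathrm{MP}_y$ to $p=1$, and set
$$M_p(\lambda)=\int\varphi_p\,d\mu_\lambda,\qquad P=M_p((1)),\qquad Q=m_p(y^2).$$
Thus $P=m_p(y)^2$ if $p>1$, and $P=2m_1(y)$ if $p=1$.

### 2.3. Convexity

The next proof rests on a log-determinant formula of a known kind; compare [12, 18].

**Proposition 2.2.** *For $1\le p<2$, the function $M_p$ is convex on the probability simplex.*

*Proof.* Let $B_1,\dots,B_d$ be rectangular matrices of a common size, and let $t>0$. Put
$$x=\sum\sqrt{\lambda_i}\,z_i\otimes B_i,\qquad \eta(A)=t\sum\lambda_iB_iAB_i^* .$$
Taking inverses in the corners $e$ and $1-e$, define
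$$G=(\operatorname{tr}\otimes\operatorname{id})(1+txx^*)^{-1},\qquad G'=y(\operatorname{tr}\otimes\operatorname{id})(1+tx^*x)^{-1}.$$
Splitting a noncrossing pairing at the partner of its first letter gives
$$G^{-1}=1+\eta(G'),\qquad G'^{-1}=1+y\,\eta^*(G).\tag{4}$$
This holds first for small $t$, and then for all $t>0$ by analyticity.

By [15], for a positive linear map $\mathcal S$, the equation $W+\mathcal S(W)W=1$ has only one positive definite solution. Applied to $W=G\oplus G'$, this shows that (4) has only one such solution.

On positive definite matrices, consider
$$\Theta(A)=\log\det(1+\eta(A))+c\operatorname{Tr}(A-1-\log A).$$
This function tends to infinity at the boundary and at infinity, so it has a minimizer. At a critical point $A$, the pair $((1+\eta(A))^{-1},A)$ solves (4). The minimizer is therefore $G'$, and
$$t\frac{d}{dt}\min\Theta=\operatorname{Tr}G\eta(G')=\operatorname{Tr}(1-G)=t\frac d{dt}(\operatorname{tr}\otimes\operatorname{Tr})\log(1+txx^*).$$
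Both functions vanish at $t=0$, so $(\operatorname{tr}\otimes\operatorname{Tr})\log(1+txx^*)=\min\Theta$. This is a minimum of concave functions of $\lambda$, hence concave.

Now let the $B_i$ run through norm-bounded matrix approximations of the $z_i$. We find that $\int\log(1+tx)\,d\mu_\lambda(x)$ is concave in $\lambda$. Since $\mu_\lambda$ has mean one, the result follows from
$$x\log x=\int_0^\infty\frac{x\log(1+t)-\log(1+tx)}{t^2}\,dt,\qquad x^p=C_p\int_0^\infty\frac{tx-\log(1+tx)}{t^{p+1}}\,dt,$$
where $C_p>0$ for $1<p<2$. ∎

**Corollary 2.3.** *Let $p\in[1,2]\cup\{3,4,\dots\}$. Then $M_p$ is Schur convex and $Q\le P$. Moreover, for probability vectors of length $d$,*
$$(P-Q)\,\frac1d\Big(\sum_i\sqrt{\lambda_i}\Big)^2\le P-M_p(\lambda)+e_d,\tag{5}$$
*where $e_d\ge0$ does not depend on $\lambda$ and tends to zero as $d\to\infty$.*

*Proof.* Schur convexity follows from symmetry and convexity when $p<2$, and from (1) for integers $p\ge2$. Hence $M_p\le P$. Since $Q$ is a limit of values of $M_p$, also $Q\le P$.

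Order $\lambda$ decreasingly, and let $r=\lfloor\sqrt d\rfloor$ and $s=\sum_{i>r}\lambda_i$. By Cauchy–Schwarz, $d^{-1}(\sum\sqrt{\lambda_i})^2\le s+3d^{-1/4}$. So it suffices to prove $M_p(\lambda)\le(1-s)P+sQ+o(1)$.

For $p<2$ and $s>0$, convexity gives $M_p(\lambda)\le(1-s)P+sM_p(\lambda')$, where $\lambda'$ is the normalized tail. Either $s\le r^{-1/2}$ or $\max\lambda_i'\le r^{-1/2}$. In both cases $sM_p(\lambda')=sQ+o(1)$.

For an integer $p\ge2$, the terms $\alpha=\beta$ in (1) sum to $Q$. Every other term contains a power sum of order at least two. Thus $M_p(\lambda)\le Q+\lambda_1(P-Q)$, and $\lambda_1\le1-s$. ∎

We also need an identity for a single circular element. Let $\xi$ and $\xi'$ be independent, with the laws of $z_1z_1^*$ and $z_1^*z_1$ in their normalized corners. At least one of them is almost surely positive. Put
$$D_p(x,x')=\frac{\varphi_p(x)-\varphi_p(x')}{x-x'} .$$

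**Lemma 2.4.** *For every $p\ge1$, we have $\mathbb ED_p(\xi,\xi')=m_p(y)$. For two independent copies of $(\xi,\xi')$,*
$$\mathbb ED_p(\xi_1\xi_2,\xi_1'\xi_2')<P.\tag{6}$$

*Proof.* The scalar case of (4) reads $1-G=tGG'$. This is the identity
$$\mathbb E\,\frac{u(\xi)-u(\xi')}{\xi-\xi'}=\mathbb Eu(\xi)$$
for $u(x)=x/(1+tx)$. Expanding in $t$ gives it for polynomials vanishing at $0$, and hence for $C^1$ functions vanishing at $0$. For $\varphi_1$, take $u'(x)=1+\log(x+\delta)$ and let $\delta\downarrow0$.

For (6) we use the kernel inequality behind local additivity [10, 11]. Let $\ell=\max(\xi_2,\xi_2')$. Since $D_p$ is strictly increasing in each variable, for $p>1$ we have
$$D_p(\xi_1\xi_2,\xi_1'\xi_2')\le D_p(\ell\xi_1,\ell\xi_1')=D_p(\xi_1,\xi_1')D_p(\ell,0)\le D_p(\xi_1,\xi_1')D_p(\xi_2,\xi_2').$$
For $p=1$, the same holds with the last two products replaced by sums. The last inequality is strict when all four variables are positive. Take expectations. ∎

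## 3. Gaussianization: all pure states through a pair of random channels

### 3.1. The model

Identify $\sqrt n\,Ve_i$ with an $n\times k$ matrix $a_i$, and define $b_i$ in the same way from $\Psi$. These are orthonormal bases, for $\|\cdot\|_2$, of two spaces $\mathcal A$ and $\mathcal B$. We have
$$n^2Z_\psi=X_\psi X_\psi^*,\qquad X_\psi=\sum_{i,j}\psi_{ij}\,a_i\otimes b_j .$$
With $N_p(X)=\operatorname{tr}\varphi_p(XX^*)$, the entropies are
$$H^1(Z_\psi)=2\log n-N_1(X_\psi),\qquad H^p(Z_\psi)=2\log n-\frac{\log N_p(X_\psi)}{p-1}.$$
Our task is thus to maximize $N_p(X_\psi)$.

Realize $V$ as the polar part of the map $w\mapsto g(w)$. Since $d=o(nk)$, its singular values tend uniformly to one almost surely. Hence $a_i=g(Te_i)$ with $\|T-I\|_\infty\to0$.

The matrix $R=\mathbb E\,g_1\otimes\bar g_1$ has rank one and singular value $\sqrt{n/k}$. For any square matrix $\psi$, put
$$Y_\psi=\sum_{i,j}\psi_{ij}\,(g_i\otimes\bar g_j-\delta_{ij}R).$$
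In the conjugate model, with $\tilde\psi=T\psi T^*$, we have
$$X_\psi=Y_{\tilde\psi}+(\operatorname{Tr}\tilde\psi)R,\qquad\sup_\psi\|\tilde\psi-\psi\|_{HS}\to0.\tag{7}$$
The dependence of $\tilde\psi$ on $g$ is harmless, because our estimates will be uniform in the input.

For the independent model, take $2d$ Gaussian matrices, build $\Psi$ from $\bar g_{d+1},\dots,\bar g_{2d}$, and place $\psi$ in the upper right corner of a $2d\times2d$ matrix. Then (7) holds with $\operatorname{Tr}\tilde\psi=0$. It therefore suffices to study $Y_\psi$.

### 3.2. Moments for a fixed input

Fix $u\in C_c^1(\mathbb R)$ and let $F(X)=\operatorname{tr}u(XX^*)$. This function is bounded and Lipschitz for $\|\cdot\|_2$. By interlacing, a perturbation of rank $r$ changes it by $O(r/n^2)$.

For a deterministic square matrix $\chi$ of any size, define
$$F_\chi(W)=\mathbb EF(W+Y_\chi).$$
It has the same bound and Lipschitz constant as $F$, and $\mathbb EF_\chi(W+Y_\omega)=F_{\omega\oplus\chi}(W)$.

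**Lemma 3.1.** *Let $\chi,\chi'$ be deterministic matrices of arbitrary sizes, depending on $n$, with Hilbert–Schmidt norms at most one.*

- *(i) For each $m$, the moment $\mathbb E\operatorname{tr}(Y_\chi Y_\chi^*)^m$ differs by $o(1)$ from the right-hand side of (1) at $\lambda(\chi)$, uniformly in $\chi$.*
- *(ii) Suppose that $\|\chi\|_\infty$, $\|\chi'\|_\infty$, $\operatorname{Tr}\chi\chi^*-\operatorname{Tr}\chi'\chi'^*$ and $\operatorname{Tr}\chi^2-\operatorname{Tr}\chi'^2$ all tend to zero. Then $F_\chi-F_{\chi'}\to0$ uniformly on each ball $\|W\|_2\le C$.*

*Proof.* Put $B^1(g,g')=g\otimes\bar g'$ and $B^*(g,g')=(g'\otimes\bar g)^*$. Both are linear in $g$ and antilinear in $g'$. For deterministic $W_l$ and exponents $\epsilon_l\in\{1,*\}$, the Wick formula gives
$$\mathbb E\operatorname{tr}\prod_{l=1}^jW_lY_\chi^{\epsilon_l}=\sum_\pi\operatorname{Tr}_\pi(\chi^{\epsilon_1},\dots,\chi^{\epsilon_j})\ \mathbb E\operatorname{tr}\prod_{l=1}^jW_lB^{\epsilon_l}\big(g^{(l)},g^{(\pi(l))}\big).\tag{8}$$
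Here the $g^{(l)}$ are independent copies of $g_1$, and $\operatorname{Tr}_\pi$ is the product of the traces along the cycles of $\pi$. Because $Y_\chi$ is centered, $\pi$ runs over permutations without fixed points. A cycle of length $\ell$ contributes at most $\|\chi\|_\infty^{\ell-2}\le1$ in modulus.

(i) Take $W_l=I$ and alternating exponents. The last expectation in (8) is that of a product of two normalized traces, with a single Wick pairing. By the genus expansion [19], it is $O(n^{-2})$ unless the pairing stays within each trace and is noncrossing on both. The remaining terms are indexed by $\alpha,\beta\in NC(m)$. They give (1), with $n/k$ in place of $y$.

(ii) Deleting the singular values of $W$ above $K$ changes both functions by $O(K^{-2})$. So we may assume $\|W\|_\infty\le K$.

Expand the $m$th moment of $(W+Y_\chi)(W+Y_\chi)^*$ by (8). For large $n$, each Gaussian expectation is at most $C^m$, by the operator norm bound on the $g^{(l)}$. Permutations with a cycle of length at least three contribute $o(1)$. The others involve $\chi$ only through $\operatorname{Tr}\chi\chi^*$, $\operatorname{Tr}\chi^2$ and its conjugate.

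Thus the mean spectral measures for $\chi$ and $\chi'$ have moments which differ by $o(1)$ and are asymptotically at most $(Cm)^m$. By Carleman's criterion, they have the same limits along subsequences. ∎

### 3.3. Uniform Schatten bounds

For $q\ge2$, let $\Omega_q$ be the event that $\|g(w)\|_q\le K|w|$ for all $w$. If $d\le n^{1+2/q}$, Lemma 2.1 provides a constant $K$ with $\mathbb P(\Omega_q^c)\le2e^{-n}$. On this event,
$$\|Y_\psi\|_2\le C\|\psi\|_{HS}\quad\text{for all }\psi.\tag{9}$$

**Lemma 3.2.** *On $\Omega_q$, the map $g\mapsto Y_\psi$ is Lipschitz into $\|\cdot\|_q$, with constant $2Kn^{1/2-1/q}\|\psi\|_\infty$.*

*Proof.* For unnormalized Schatten norms with $q\ge2$, the squared norm of a block matrix is at most the sum of the squared norms of its blocks. This follows from the triangle inequality of index $q/2$, applied to rows and then to columns. Hence, for $n\times k$ matrices $A_j$,
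$$\Big\|\sum_jA_j\otimes\bar g_j\Big\|_q\le Kn^{1/2-1/q}\Big(\sum_j\|A_j\|_2^2\Big)^{1/2}.$$
Apply this with $A_j=\sum_i\psi_{ij}(g_i-g_i')$, and then in the same way to the other tensor factor. ∎

**Proposition 3.3.** *Let $q>2$ and $d\le n^{1+2/q-2\theta}$ with $\theta>0$. Almost surely for large $n$, we have $\|Y_\psi\|_q\le C\|\psi\|_{HS}$ for all $\psi$.*

*Proof.* For an integer $0\le s\le2/\theta$, consider the matrices $\omega$ with
$$\|\omega\|_{HS}\le1,\qquad\|\omega\|_\infty^2\le n^{-s\theta},\qquad\operatorname{rank}\omega\le n^{(s+1)\theta}.$$
By Lemma 3.1(i), $\mathbb E\|Y_\omega\|_q\le C_0$. Apply (3) and Lemma 3.2 to $\min(\|Y_\omega\|_q,C_0+3)$. The event $\Omega_q\cap\{\|Y_\omega\|_q>C_0+2\}$ then has probability at most $2\exp(-n^{1+2/q+s\theta}/C)$.

An $n^{-2}$-net of these matrices has size at most $\exp(Cn^{(s+1)\theta}d\log n)$, so the union bound is summable. The estimate passes from the net to the whole class by (9) and $\|\cdot\|_q\le n\|\cdot\|_2$.

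Finally, let $\|\psi\|_{HS}=1$, and group its singular values by indices in $[n^{s\theta},n^{(s+1)\theta})$. Since $\lambda_i\le1/i$, this writes $\psi$ as a sum of one matrix from each of boundedly many classes. ∎

### 3.4. Almost sure convergence for all inputs

*Proof of Theorem 1.1.* By density and tightness, it suffices to treat one $u\in C_c^1$. By (7) and (9), $\|X_\psi-Y_\psi\|_2\to0$ uniformly, so we study $F(Y_\psi)$.

Put $\theta=\varepsilon/3$ and $\zeta=2/(\theta\log n)$. Call $\chi$ *flat* if $\|\chi\|_{HS}\le1$ and $\|\chi\|_\infty^2\le\zeta$. Fix $\delta>0$. We claim that, almost surely for large $n$,
$$|F_\chi(W+Y_\omega)-F_{\omega\oplus\chi}(W)|\le C\delta\tag{10}$$
for all flat $\chi$ and all pairs $(W,\omega)$ with $\|W\|_2\le C$ and $\|\omega\|_{HS}\le1$ of one of the following types:

- (A) $W=0$ and $\operatorname{rank}\omega\le n^\theta$;
- (B$_r$), for $1\le r\le d$: $W$ is a sum of $r$ elementary tensors, $\|\omega\|_\infty^2\le\zeta/r$, and $\operatorname{rank}\omega\le n^{2\theta}r$.

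For fixed $\chi,W,\omega$, the second term of (10) is the mean of the first. We use (3) and Lemma 3.2 with $q=2$. On $\Omega_2$, a deviation larger than $2\delta$ has probability at most $2\exp(-\delta^2n^2/C)$ in case (A), and at most $2\exp(-\delta^2rn^2/(C\zeta))$ in case (B$_r$).

By Lemma 3.1(ii), on any fixed ball the functions $F_\chi$ with $\chi$ flat have a $\delta$-net in the uniform norm whose size is bounded in $n$. The pairs $(W,\omega)$ have $\delta$-nets of size at most $\exp(C_\delta n^\theta d)$ in case (A), and
$$\exp\big(C_\delta\, r(nk+n^{2\theta}d)\big)\le\exp(C'_\delta\, rn^2)$$
in case (B$_r$). Since $n^\theta d=o(n^2)$ and $\zeta\to0$, the union bound is summable over $r$ and $n$. By (9) and $\mathbb P(\Omega_2^c)\to0$, moving to the nearest net point changes each term of (10) by $O(\delta)$. This proves the claim.

Now take any input $\psi$, and pad $\lambda(\psi)$ with zeros. For each integer $s\ge0$ there is an integer $r_s\in[n^{s\theta},n^{(s+1)\theta})$ with
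$$r_s\lambda_{r_s}\le\zeta .$$
Otherwise the coefficients in this range would sum to more than $\zeta(\theta\log n-1)>1$.

Let $S\le1+2/\theta$ be the first index with $r_S\ge d$. Cut the singular value decomposition after the indices $r_0,r_1,\dots$, so that $\psi=\psi_0+\dots+\psi_S$. Each $\psi_{s+1}\oplus\dots\oplus\psi_S$ is flat, and $(0,\psi_0)$ is of type (A).

For $s\ge1$, the matrix $Y_{\psi_0+\dots+\psi_{s-1}}$ is a sum of $r_{s-1}$ elementary tensors, up to a multiple of $R$ whose $\|\cdot\|_2$-norm is $O(\sqrt d/n)$. This sum and $\psi_s$ form a pair of type (B$_{r_{s-1}}$). Applying (10) for $s=S,S-1,\dots,0$ in turn, we get
$$F(Y_\psi)=F_{\psi_0\oplus\dots\oplus\psi_S}(0)+O(\delta).$$

The direct sum has the same nonzero singular values as $\psi$. By Lemma 3.1(i) and the common compact support of the $\mu_\lambda$, the right-hand side equals $\int u\,d\mu_{\lambda(\psi)}+O(\delta)$ for large $n$, uniformly in $\psi$. ∎

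### 3.5. Convergence of entropies

Let $f(\psi)=|\operatorname{Tr}\psi|^2/d$ be the overlap with the Bell state. Set $t_n=(yd)^p/n^2$ in the conjugate model, and $t_n=0$ in the independent model. We shall use the condition
$$d\le n^{1+1/p-\varepsilon'}\ \text{ for some }\varepsilon'>0\text{ and large }n,\qquad\sup_nt_n<\infty.\tag{D}$$
For $p=1$ it always holds, and $t_n\to0$.

**Proposition 3.4.** *Let $p\ge1$ and assume (D). Almost surely, uniformly in $\psi$,*
$$N_p(X_\psi)=M_p(\lambda(\psi))+t_nf(\psi)^p+o(1).\tag{11}$$
*Moreover, there are $q>r>2$ with $r\ge2p$ such that, for large $n$, we have $\|X_\psi\|_r\le C$ for all inputs and $\|a\|_q\le C$ for all unit $a\in\mathcal A\cup\mathcal B$.*

*Proof.* Choose $q>2p$ to which Proposition 3.3 applies. The bound on $\|a\|_q$ is Lemma 2.1.

By (7) and interlacing, the singular values satisfy $s_{j+1}(X_\psi)\le s_j(Y_{\tilde\psi})$. Thus $n^{-2}\sum_{j\ge2}s_j(X_\psi)^q\le C$. By Theorem 1.1 and uniform integrability, these singular values contribute $M_p(\lambda)+o(1)$.

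The largest one is
$$s_1(X_\psi)=\sqrt{n/k}\,|\operatorname{Tr}\tilde\psi|+O(n^{2/q}),$$
where $n^{2/q}=o(n^{1/p})$. In the conjugate model $\operatorname{Tr}\tilde\psi=\operatorname{Tr}\psi+o(\sqrt d)$, and in the independent model it vanishes. For $p>1$, the contribution of $s_1$ is therefore $t_nf^p+o(1)$. For $p=1$ it is $o(1)$, since $s_1^2/n^2$ is bounded by a negative power of $n$.

Finally, in the conjugate model $\|(\operatorname{Tr}\tilde\psi)R\|_r\le C\sqrt d\,n^{-2/r}$. So we can take $r=2p$ if $p>1$, and $r$ close to $2$ if $p=1$. ∎

## 4. Minimum output entropies

Let $N_p^*$ be the maximum of $N_p(X_\psi)$ over product inputs. Under (D), formula (11) gives $N_p^*\to P$. Additivity means that no input exceeds $N_p^*$. Near product states the error in (11) is too large to decide this, so we treat that region first.

### 4.1. Inputs close to a product state

With rectangular matrices viewed as corners, write $\hat a=a+a^*$. Let $\varrho$ and $\varrho'$ be the symmetric laws of $\pm\sqrt\xi$ and $\pm\sqrt{\xi'}$. The next lemma is proved in the Appendix.

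**Lemma 4.1.** *Almost surely, for all bounded Lipschitz $u,v$, uniformly over unit vectors $a,a',a''\in\mathcal A$ with $a',a''\perp a$,*
$$\operatorname{tr}[u(\hat a)a'v(\hat a)a''^*]=\operatorname{tr}(a'a''^*)\int u\,d\varrho\int v\,d\varrho'+o(1),\qquad\operatorname{tr}[u(\hat a)a'v(\hat a)a'']=o(1).$$
*The same holds for $\mathcal B$.*

**Proposition 4.2.** *Let $p\ge1$ and assume (D). Almost surely, there are $\gamma>0$ and $0<s_0\le\frac12$, independent of $n$, such that for large $n$,*
$$N_p(X_\psi)\le N_p^*-\gamma(1-\lambda_1)\qquad\text{whenever }\lambda_1(\psi)\ge1-s_0 .$$

*Proof.* It suffices to prove the inequality, with a fixed $\gamma$, eventually along any sequence of inputs with $n\to\infty$ and $0<1-\lambda_1\to0$. Changing to Schmidt bases, write
$$X_\psi=\frac{X_0+sX_1}{\sqrt{1+s^2}},\qquad X_0=a\otimes b,\qquad X_1=\sum_{i\ge2}\sigma_i\,a_i\otimes b_i .$$
Here $a=a_1$, $b=b_1$, $\sum\sigma_i^2=1$ and $s^2\sim1-\lambda_1$. By Proposition 3.4, $\|X_0\|_q$ and $\|X_1\|_r$ are bounded. We expand
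$$N_p(X_0+sX_1)=N_p(X_0)+sL+\mathcal R,\qquad L=2\operatorname{Re}\operatorname{tr}[\varphi_p'(X_0X_0^*)X_0X_1^*].$$

*The first-order term.* We show that, for large $n$,
$$N_p(X_0)+sL\le N_p^*.\tag{12}$$
If $p=1$, then $\varphi_1'(X_0X_0^*)X_0$ is a sum of elementary tensors having either $a$ or $b$ as a factor. Hence $L=0$.

If $p>1$, put $\alpha_i=\operatorname{tr}[(aa^*)^{p-1}aa_i^*]$ for $i\ge2$, and define $\beta_i$ similarly. Then $|L|\le p(|\alpha|^2+|\beta|^2)$. Some unit $a'\in\mathcal A$ satisfies
$$\operatorname{tr}[(aa^*)^{p-1}aa'^*]=\big(N_p(a)^2+|\alpha|^2\big)^{1/2}.$$
By Hölder's inequality, the left-hand side is at most $N_p(a)^{1-1/(2p)}N_p(a')^{1/(2p)}$. Hence
$$N_p(a')\ge N_p(a)+|\alpha|^2/N_p(a).$$
The same holds for $b$, and $1\le N_p\le C$ on unit vectors. Thus $N_p^*\ge N_p(X_0)+(|\alpha|^2+|\beta|^2)/C$, which gives (12) because $s\to0$.

*The second-order term.* We have $N_p(X)=\operatorname{tr}h(\hat X)$ with $h(x)=\frac12\varphi_p(x^2)$. For $0\le s'\le s$, put $H=\hat X_0+s'\hat X_1$. Define a positive measure $\nu_{s'}$ of mass $2$ on $\mathbb R^2$ by
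$$\int u(x)v(x')\,d\nu_{s'}=\operatorname{tr}[u(H)\hat X_1v(H)\hat X_1].$$
If $p>1$, then $h$ is $C^2$, and the Daleckii–Krein formula gives
$$\mathcal R=\int_0^s(s-s')\int\kappa\,d\nu_{s'}\,ds',\qquad\kappa(x,x')=\frac{h'(x)-h'(x')}{x-x'}.\tag{13}$$

If $p=1$, take $h_\delta$ with $h_\delta''=3+\log(x^2+\delta)$. Then $h_\delta-h$ is convex and $C^1$, so its trace is a convex function of the matrix. Hence $\mathcal R$ is at most the expression (13) formed with $h_\delta$. We use $h_\delta$ below and let $\delta\downarrow0$ at the end. In both cases, $\kappa$ is continuous and $|\kappa|\le C(1+|x|^{r-2}+|x'|^{r-2})$.

Let $\tau$ and $\tau'$ be the symmetric laws of $\pm\sqrt{\xi_1\xi_2}$ and $\pm\sqrt{\xi_1'\xi_2'}$. We claim that, weakly and uniformly in $s'$,
$$\nu_{s'}\longrightarrow\tau\otimes\tau'+\tau'\otimes\tau.\tag{14}$$

For bounded Lipschitz $u$, the difference $u(H)-u(\hat X_0)$ is bounded in operator norm and is $O(s)$ in $\|\cdot\|_2$. It therefore tends to zero in $\|\cdot\|_{r/(r-2)}$. By Hölder's inequality, we may take $s'=0$.

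The space $(\mathbb C^n)^{\otimes2}\oplus(\mathbb C^k)^{\otimes2}$ supports $\hat X_1$. It is invariant under $\hat a\otimes\hat b$, whose restriction to it is $\hat X_0$. So we may replace $\hat X_0$ by $\hat a\otimes\hat b$.

Approximate $(x_1,x_2)\mapsto u(x_1x_2)$, boundedly and locally uniformly, by sums of products of bounded Lipschitz functions, and do the same for $v$. The errors are controlled by Hölder's inequality and the tightness of the spectral measures of $\hat a$ and $\hat b$. We are reduced to
$$\operatorname{tr}\big[(u_1(\hat a)\otimes u_2(\hat b))\,\hat X_1\,(v_1(\hat a)\otimes v_2(\hat b))\,\hat X_1\big].$$

Expanding $\hat X_1=X_1+X_1^*$ gives four terms of the form $\sum_{i,j\ge2}\sigma_i\sigma_jA_{ij}B_{ij}$. By Lemma 4.1, $A$ and $B$ are $o(1)$-close in operator norm to scalar matrices, and the scalars are zero in the two terms without exactly one adjoint. The operator norm is submultiplicative for the entrywise product. The limit is therefore
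$$\varrho(u_1)\varrho(u_2)\varrho'(v_1)\varrho'(v_2)+\varrho'(u_1)\varrho'(u_2)\varrho(v_1)\varrho(v_2),$$
which proves (14).

To control the tails of $\kappa$, note that $\nu_{s'}$ is symmetric and
$$\int_{|x|>K}|x|^{r-2}\,d\nu_{s'}\le\|\hat X_1\|_r^2\,\big(\operatorname{tr}|H|^r\mathbf 1_{|H|>K}\big)^{1-2/r}.$$
Now $\|H-\hat X_0\|_r\to0$, so the ordered eigenvalues of $H$ and $\hat X_0$ are close in the normalized $\ell^r$ norm. Since $\|X_0\|_q\le C$ with $q>r$, the right-hand side tends to zero as $n\to\infty$ and then $K\to\infty$.

It follows that $\limsup\mathcal R/s^2\le\Lambda:=\int\kappa\,d(\tau\otimes\tau')$. For $p=1$, monotone convergence now lets us return from $h_\delta$ to $h$. Averaging over the signs, with $U=\xi_1\xi_2$ and $U'=\xi_1'\xi_2'$, we get
$$\Lambda=\mathbb E\,\frac{U\varphi_p'(U)-U'\varphi_p'(U')}{U-U'}=\begin{cases}p\,\mathbb ED_p(U,U'),&p>1,\\ 1+\mathbb ED_1(U,U'),&p=1.\end{cases}$$

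*Normalization.* For $p>1$, we have $N_p(X_\psi)=(1+s^2)^{-p}N_p(X_0+sX_1)$. For $p=1$, the term $\log(1+s^2)$ must also be subtracted. Using (12) and $N_p^*\to P$, we obtain in both cases
$$N_p(X_\psi)\le N_p^*-ps^2\big(P-\mathbb ED_p(U,U')-o(1)\big).$$
Lemma 2.4 completes the proof. ∎

### 4.2. Exact additivity

*Proof of the additive cases of Theorem 1.2.* Let $p\in[1,2]\cup\{3,4,\dots\}$ and assume (D). Apply Proposition 4.2 and (11) to an input with Schmidt coefficients $(1-s_0,s_0)$. This gives $M_p((1-s_0,s_0))\le P-\gamma s_0$. By Schur convexity,
$$M_p(\lambda)\le P-\gamma s_0\qquad\text{whenever }\lambda_1\le1-s_0.\tag{15}$$
Letting $\lambda_1\to0$ gives $Q<P$. Since (D) holds for $d=2$, this inequality is unconditional, and so $d_p>0$.

In each additive case of the theorem, (D) holds, and $t_n\le\vartheta(P-Q)$ for some $\vartheta<1$ and all large $n$. For (b), we use here that $2/p<1+1/p$.

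We have $f(\psi)^p\le f(\psi)\le d^{-1}(\sum\sqrt{\lambda_i})^2$. Also $t_ne_d\to0$, because $t_n$ is bounded and tends to zero along any subsequence on which $d$ is bounded. Therefore (5) and (11) give
$$N_p(X_\psi)\le P-(1-\vartheta)\big(P-M_p(\lambda)\big)+o(1).$$
By (15), for large $n$ this is less than $N_p^*$ whenever $\lambda_1\le1-s_0$. Proposition 4.2 gives the same strict inequality when $1-s_0\le\lambda_1<1$. Hence all maximizers are product states. ∎

### 4.3. Conjugate channels above the threshold

*End of the proof of Theorem 1.2.* Let $\psi$ be the Bell state. Following [14], test $X_\psi$ against the Bell vectors of the output and the environment. This gives $s_1(X_\psi)^2\ge dn/k$, and so $N_p(X_\psi)\ge(1-o(1))t_n$. On the other hand, Lemma 2.1 with $q=2p$ gives
$$N_p^*\le C\big(1+d^{2p}n^{-2p-2}\big)\le C+o(t_n).$$
Thus, for every real $p>1$, additivity fails for those large $n$ at which $t_n$ exceeds a suitable constant.

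Along the remaining $n$, condition (D) holds. The hypothesis $\liminf d/d_p>1$ means that $\liminf t_n>P-Q$, and in particular $d\to\infty$. By (11),
$$N_p(X_\psi)=Q+t_n+o(1),$$
which exceeds $N_p^*=P+o(1)$ for large $n$. ∎

*Proof of Corollary 1.3.* Here $t_n=y^pn^{p-2}$. It tends to zero for $p<2$, where Theorem 1.2 applies. It tends to infinity for $p>2$, where the first part of the last proof applies. For $p=2$, we have $P-Q=(1+y)^2-(1+y^2)=2y$, so $d_2=\sqrt{2c}\,n$. ∎

The same estimates give the size of the violation on the critical scale.

**Proposition 4.3.** *Let $p$ be as in Theorem 1.2(b), and suppose that $(yd)^p/n^2\to t\in(0,\infty)$. Almost surely,*
$$H^p_{\min}(\Phi\otimes\overline\Phi)=2\log n-\frac1{p-1}\log\max\big\{m_p(y)^2,\ m_p(y^2)+t\big\}+o(1).$$

*Proof.* By (5) and (11), $N_p(X_\psi)\le(1-f)P+f\,(Q+t)+o(1)$ uniformly, where $f=f(\psi)$. Product states and the Bell state attain the two endpoint values asymptotically. ∎

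**Question 4.4.** The restriction on $p$ in Theorem 1.2 comes only from Corollary 2.3. Does that corollary hold for noninteger $p>2$? If so, parts (b) and (c) extend to every $p>1$.

## Appendix

*Proof of Lemma 4.1.* We first fix $u$ and $v$. Let $\Pi$ be the nearest-point projection, for $\|\cdot\|_2$, onto the $n\times k$ matrices of operator norm at most $2+\sqrt y$. It is $1$-Lipschitz. For unit vectors $w,w',w''\in\mathbb C^d$ with $w',w''\perp w$, consider
$$\Xi_0=\|g(w')-\Pi g(w')\|_2,\qquad\Xi_\epsilon=\operatorname{tr}\big[u(\widehat{g(w)})\,\Pi g(w')\,v(\widehat{g(w)})\,(\Pi g(w''))^\epsilon\big],$$
where $\epsilon\in\{1,*\}$. These functions are $C$-Lipschitz in $g$. On $\Omega_2$, they are also $C$-Lipschitz in $(w,w',w'')$.

The triples have a $\delta$-net of size $e^{C_\delta d}$, and $d=o(n^2)$. By (2), almost surely each of these functions is within $o(1)$ of its mean, uniformly in the triple.

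Since $\|g_1\|_\infty\to1+\sqrt y$ in probability, we have $\mathbb E\Xi_0^2\to0$. So $\Pi$ can be removed at a cost $o(1)$, both from $\Xi_\epsilon$ and from its mean.

The matrices $g(w')$ and $g(w'')$ are independent of $g(w)$. Integrating over them gives zero for $\epsilon=1$. For $\epsilon=*$, it gives $\sum_iw_i'\overline{w_i''}$ times the normalized traces of the $n\times n$ corner of $u(\widehat{g(w)})$ and the $k\times k$ corner of $v(\widehat{g(w)})$. By the Marchenko–Pastur theorem, these traces converge in probability to $\int u\,d\varrho$ and $\int v\,d\varrho'$.

Finally, $\|\sum w_ia_i-g(w)\|_2\to0$ uniformly on the unit sphere. This substitution changes $\Xi_0$ and $\Xi_\epsilon$ by $o(1)$, which proves the statement for the given $u,v$. A countable family of functions suffices, by local uniform approximation, tightness and $\sup\Xi_0\to0$. The space $\mathcal B$ has the same law as $\mathcal A$. ∎
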